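\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{apalike}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{When is the nonequilibrium potential of a neural rate model smooth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-population Wilson--Cowan model has an explicit nonequilibrium potential (NEP) when its noise is tuned to an integrability condition. We prove converses to this result for any number of populations. They concern strongly connected networks with nondegenerate additive noise, whose coupling matrix has nonzero principal minors. Suppose that the integrability condition fails, as it always does for independent noises. For \emph{fixed} sigmoids, logistic ones included, the NEP is then nondifferentiable for an open set of inputs. This requires one population with a single-inflection response and strong enough self-excitation, and a generic condition on the couplings if relaxation times repeat. For \emph{generic} sigmoids that make the network bistable, the NEP is not $C^\infty$, and it is not even differentiable if the saddle's slowest contraction rate is less than twice its expansion rate. The singularities lie below, or arbitrarily little above, the top of the barrier. The factor two is sharp: beyond it, for a nonresonant saddle, a small detuning of an integrable noise leaves that part of the landscape twice differentiable.
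\end{abstract}

\section{INTRODUCTION}\label{sec:1}
Energy landscapes are sought for excitatory--inhibitory networks because they rank the attractors and give the barriers between them \cite{yan,betteti}. When the couplings are not symmetric, the natural candidate comes from weak noise. For
\[
\dot x=f(x)+\sigma\,\Xi(t),\qquad\langle\Xi(t)\,\Xi^\T(t')\rangle=2\gamma I\,\delta(t-t'),
\]
the \emph{nonequilibrium potential} is $\Phi=-\lim_{\gamma\to0}\gamma\ln P_{\rm st}$ \cite{graham}. Wherever it is differentiable, it solves
\begin{equation}\label{eq:hj}
H(x,\nabla\Phi)=0,\qquad H(x,p):=p\cdot f(x)+p\cdot Qp,\qquad Q:=\sigma\sigma^\T .
\end{equation}

One way to solve Eq.~(\ref{eq:hj}) is to ask that $f=-(Q-K)\nabla\Phi$, with $K$ constant and antisymmetric. This worked for the FitzHugh--Nagumo model \cite{izus}. It also worked for a two-population version of the model of \cite{wc}, whatever its response functions \cite{deza}. In both cases the noise must be matched to the couplings. Is this matching a limitation of the method, or does the landscape itself lose its smoothness for any other noise?

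Graham and T\'el argued that differentiable potentials are exceptional, much as integrable Hamiltonians are \cite{gt84,gt85}. Melnikov's method provides a perturbative test \cite{jauslin}. The singularities of planar problems have been described by formal asymptotics \cite{dykman,ms}, and Maier and Stein identified the role of the ratio between the saddle's eigenvalues, whose critical value in the exit problem is one. On the positive side, the quasipotential of a stable point is smooth on an open dense set \cite{day}.

These works do not tell which members of a given family of models have a smooth potential, and a general genericity argument cannot tell either. Each nonlinearity of a rate network depends on one variable, so it cannot be modified locally in phase space. In fact the potential of \cite{deza} survives \emph{every} such modification.

Here we show that, under the hypotheses stated below, the matched noises are the only ones with this property. This proves the Graham--T\'el prediction for generic bistable rate networks whose eigenvalue ratio is below two. We also show that the prediction can fail, in the region around the wells and the barrier, when the ratio is above two. Section \ref{sec:2} sets up the model and section \ref{sec:3} states the results. Section \ref{sec:4} proves the two nonsmoothness theorems, section \ref{sec:5} shows that the threshold is sharp, and section \ref{sec:6} concludes.

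\section{THE RATE MODEL}\label{sec:2}
We consider $n\ge2$ populations,
\begin{equation}\label{eq:model}
\tau_k\dot x_k=-x_k+s_k(u_k),\qquad u:=Jx+\mu ,
\end{equation}
so $f=\Lambda[s(u)-x]$ with $\Lambda:=\diag(1/\tau_k)$. The matrix $Q$ is constant and positive definite. The responses $s_k$ are smooth, nondecreasing, and bounded together with each of their derivatives. With uniform convergence of each derivative, the $n$-tuples $s$ form a complete metric space $\mathcal S$. Throughout we assume:
\begin{itemize}
\item[(C)] $J$ is irreducible (the network is strongly connected), and its principal minors are nonzero.
\end{itemize}

Define $\Sigma$ by $\Lambda\Sigma+\Sigma\Lambda=2Q$, that is, $\Sigma_{kl}=2Q_{kl}/(\tau_k^{-1}+\tau_l^{-1})$. It is positive definite. We call the network \emph{integrable} if
\begin{equation}\label{eq:int}
J\Sigma\ \mbox{ is diagonal.}
\end{equation}
In that case let $S_k'=s_k$ and
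\begin{equation}\label{eq:nep}
\Phi(x)=\tfrac12\,x\cdot\Sigma^{-1}x-\sum_k\frac{S_k(u_k)}{(J\Sigma)_{kk}}+\mbox{const}.
\end{equation}
Then $\nabla\Phi=\Sigma^{-1}(x-s)$ and $f=-\Lambda\Sigma\,\nabla\Phi$. The symmetric part of $\Lambda\Sigma$ is $Q$, so $e^{-\Phi/\gamma}$ is exactly stationary and Eq.~(\ref{eq:nep}) is the NEP. For $n=2$, condition (\ref{eq:int}) and the potential (\ref{eq:nep}) are those of \cite{deza}. If $Q$ is diagonal so is $\Sigma$, and the network is never integrable.

We call the network \emph{bistable} if its only bounded complete orbits are two hyperbolic sinks $x_\pm$, a hyperbolic saddle $x_s$ with one unstable eigenvalue $\zeta$, and two orbits going from $x_s$ to $x_+$ and to $x_-$. This property persists under perturbations that are $C^1$-small on a large ball. The \emph{saddle ratio} is
\[
\rho:=\min\{|\re z|:\ z\mbox{ a stable eigenvalue at }x_s\}\,/\,\zeta .
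\]
The saddle is \emph{nonresonant} if its $n$ eigenvalues are linearly independent over $\mathbb Q$.

\section{NONEQUILIBRIUM POTENTIAL}\label{sec:3}
Let $V(x,y)$ be the infimum of $\frac14\int(\dot x-f)\cdot Q^{-1}(\dot x-f)\,dt$ over the paths from $x$ to $y$, of any duration. Up to a constant, the NEP of a bistable network is \cite[Ch.~6]{fw}
\begin{equation}\label{eq:fw}
\Phi(x)=\min_\pm\,[V(x_\pm,x)-V(x_\pm,x_s)].
\end{equation}
We take Eq.~(\ref{eq:fw}) as its definition, so the top of the barrier is $\Phi(x_s)=0$. For $h>0$ put $U_h:=\{\Phi<h\}$. For small $h$ this is a small neighborhood of the two wells, filled up to the saddle.

The first result keeps the responses fixed and varies only the input. It uses two more hypotheses.
\begin{itemize}
\item[(G)] All $s_k'$ are positive, $s_1'$ first increases strictly and then decreases strictly, and $J_{11}\max s_1'>1+\tau_1/\tau_l$ for every $l\ne1$.
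\item[(N)] Group the populations $2,\dots,n$ into classes of equal relaxation time. If $B$ is a nonempty proper subset of the class with time $\tau$, then
\[
\det\Big(J_{BB}-\frac{\tau_1+\tau}{2\tau_1J_{11}}\,J_{B1}J_{1B}\Big)\neq0 .
\]
\end{itemize}
Condition (N) is void if $\tau_2,\dots,\tau_n$ are distinct, and in particular if $n=2$. It follows from (C) if all the times are equal. In the remaining cases it holds for generic weights.

\begin{theorem}\label{th:1}
Assume (C), (G) and (N), and let $h>0$. If the network is not integrable, there is a nonempty open set of inputs $\mu$ for which it is bistable and $\Phi$ has a point of nondifferentiability in $U_h$. Hence the NEP is differentiable for all bistable inputs if and only if $J\Sigma$ is diagonal.
\end{theorem}

Take for instance the logistic network of Fig.~2 in \cite{deza}. It has $J=\left(\begin{smallmatrix}12&-4\\13&-11\end{smallmatrix}\right)$, $\tau_1=\tau_2$ and $\max s_1'=0.3$, so (G) reads $3.6>2$. The only noises that give it a differentiable NEP for all bistable inputs are the positive multiples of $\left(\begin{smallmatrix}11/13&1\\1&3\end{smallmatrix}\right)$, which are the ones used there.

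The second result covers the whole bistable regime. In it $J$, $\Lambda$ and $Q$ are fixed, and $\mu$ is absorbed into $s$.

\begin{theorem}\label{th:2}
Assume (C), suppose that the network is not integrable, and let $h>0$.
\begin{itemize}
\item[(a)] Among the bistable $s\in\mathcal S$ with $\rho<2$, those for which $\Phi$ has a point of nondifferentiability in $U_h$ form an open dense set.
\item[(b)] Among all bistable $s\in\mathcal S$, those for which $\Phi\in C^\infty(U_h)$ form a meagre set.
\end{itemize}
\end{theorem}

The number two in (a) cannot be increased.

\begin{theorem}\label{th:3}
Let a bistable network be integrable for the noise $Q_0$, and let its saddle be nonresonant with $\rho>2$. There is $h>0$ such that $\Phi\in C^2(U_h)$ for every $Q$ close to $Q_0$.
\end{theorem}

\section{THEORETICAL ANALYSIS}\label{sec:4}
Fix $h>0$, and call a bistable network \emph{regular} if $\Phi$ is differentiable on $U_h$. We first show that in a regular network with $\rho<2$, the optimal escape paths must reach the saddle without exciting its slowest stable mode. We then show that only integrable networks can keep this up as $\mu$ or $s$ varies.

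\subsection{Differentiable potentials}
We use the following standard facts on convex Hamilton--Jacobi equations \cite{cs,fathi}.
\begin{itemize}
\item A locally Lipschitz $\Psi$ is a \emph{subsolution}, $H(x,\nabla\Psi)\le0$ a.e., if and only if $\Psi(y)-\Psi(x)\le V(x,y)$ for all $x,y$. Subsolutions are locally equi-Lipschitz and are stable under limits.
\item The function (\ref{eq:fw}) is a locally semiconcave viscosity solution. So it is a $C^1$ solution on any open set where it is differentiable.
\item A $C^1$ solution has a locally Lipschitz gradient, with bounds that are locally uniform in $H$. The graph of this gradient is invariant under the flow
\begin{equation}\label{eq:ham}
\dot x=f+2Qp,\qquad\dot p=-(Df)^\T p .
\end{equation}
\end{itemize}
The function $c(|x|-L)_+^2$ is a subsolution for small $c$ and large $L$. So is a small truncated quadratic Lyapunov function at either sink. Thus $U_h$ is bounded and $\Phi(x_\pm)<0$, both locally uniformly in the network.

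\begin{lemma}\label{le:1}
For a bistable network, let $\Psi$ be a subsolution on $\R^n$ with $\Psi(x_s)=0>\Psi(x_\pm)$. Suppose that $\{\Psi<h\}$ is bounded and that $\Psi$ is a $C^1$ solution there. Then:
\begin{itemize}
\item[(i)] in that set, $\nabla\Psi$ vanishes exactly at the three fixed points;
\item[(ii)] each sink is joined to $x_s$ by an orbit of $X:=f+2Q\nabla\Psi$;
\item[(iii)] $\{\Psi<h\}=U_h$, and $\Psi=\Phi$ there.
\end{itemize}
Consequently the regular networks form a closed subset of the bistable ones. On this subset $\Phi$ and $\nabla\Phi$ vary continuously, uniformly on compact parts of $U_h$.
\end{lemma}
\begin{proof}
(i) Equation (\ref{eq:hj}) gives $\nabla\Psi=0$ where $f=0$. Conversely, if $\nabla\Psi(x)=0$, then by invariance $\nabla\Psi$ vanishes along the whole $f$-orbit of $x$. So $\Psi$ is constant on this orbit, which is therefore bounded. It cannot join $x_s$ to a sink, so it is a fixed point.

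(ii) Away from the fixed points, $\Psi$ decreases strictly along $f$ and increases strictly along $X$. So the sinks are strict local minima, they attract for $-X$, and every backward $X$-orbit in $\{\Psi<h\}$ tends to a fixed point. By connectedness, the component $\Omega$ of $\{\Psi<0\}$ that contains $x_+$ flows backward to $x_+$.

Now $\Omega$ contains an unstable branch of the saddle. Take points of this branch tending to $x_s$, and follow them backward along $X$ until they first meet a small sphere about $x_s$. The times needed tend to infinity. A limit of the meeting points therefore has its forward orbit in the ball, and this orbit tends to $x_s$. It lies in $\overline\Omega\cap\{\Psi<0\}=\Omega$, so it comes from $x_+$. The same holds for $x_-$.

(iii) Along an $X$-orbit, the increment of $\Psi$ equals the action. By (ii), $\Psi(x_\pm)=-V(x_\pm,x_s)$, so $\Psi\le\Phi$ everywhere. If $\Psi(x)<h$ and $x_*$ is the backward limit of $x$, then $\Psi(x)=\Phi(x_*)+V(x_*,x)\ge\Phi(x)$.

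Finally, let regular networks converge to a bistable one. By the uniform bounds, every limit point of their potentials satisfies the hypotheses of the lemma, and the gradients converge as well.
\end{proof}

For a regular network, let $\mathcal G$ be the graph of $\nabla\Phi$ over $U_h$. An \emph{instanton} is an orbit of Eq.~(\ref{eq:ham}) in $\mathcal G$ that goes from a sink to the saddle.

\subsection{Passage near the saddle}\label{ssec:saddle}
Put $x_s=0$ and $A:=Df(0)$. The origin is a hyperbolic fixed point of Eq.~(\ref{eq:ham}), with exponents $\pm z$ for each eigenvalue $z$ of $A$. In the linearized flow $\frac d{dt}(x\cdot p)=2p\cdot Qp$, so no nonzero vector $(0,p)$ decays in either time direction. Hence the local unstable and stable manifolds $W^u$, $W^s$ are graphs of gradients of smooth solutions $\Phi^+$, $\Phi^-$, which we take to vanish at $0$.

Let the network be regular. Along an orbit in the graph of $\nabla\Phi^\pm$, the derivative of $\Phi^\pm-\Phi$ is $\nabla(\Phi^\pm-\Phi)\cdot Q\,\nabla(\Phi^\pm-\Phi)\ge0$. So near the saddle
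\begin{equation}\label{eq:sand}
\Phi^-\le\Phi\le\Phi^+ .
\end{equation}
The first inequality is an equality exactly on the projection of $\mathcal K:=\mathcal G\cap W^s$. This set consists of the origin and the tails of the instantons.

Suppose now that the saddle is nonresonant. Put $\zeta_0:=\zeta$, and let $-\zeta_1,-\zeta_2,\dots$ be the stable eigenvalues, with one taken from each conjugate pair. The numbers $\rho_j:=\re\zeta_j/\zeta$, $j\ge1$, are irrational and distinct. We order them so that $\rho_1=\rho$.

We use Birkhoff's normal form together with the symplectic version of Sternberg's theorem \cite{blw}. They give smooth local coordinates $(\xi,\eta)$ with $dp\wedge dx=d\eta\wedge d\xi$, in which $H$ is a function of the quantities $I_j:=\bar\eta_j\xi_j$ alone.\footnote{Here $\xi_j,\eta_j\in\R$ if $\zeta_j$ is real, and $\xi_j,\eta_j\in\C\cong\R^2$ otherwise. Dots and gradients refer to the real scalar product.} The $I_j$ are conserved, and
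\begin{equation}\label{eq:nf}
H=\sum_j\re(\zeta_jI_j)+O(|I|^2),\qquad\dot\xi_j=\omega_j\xi_j,\qquad\dot\eta_j=-\bar\omega_j\eta_j,
\end{equation}
with $\omega_j(I)=\zeta_j+O(|I|)$. In these coordinates $W^s=\{\xi=0\}$ and $W^u=\{\eta=0\}$.

The stable and unstable manifolds of $f$, which lie in $\{p=0\}$, are respectively $\{\xi=0,\ \eta_0=0\}$ and the $\xi_0$-axis. Indeed they are smooth graphs over these subspaces, invariant under a linear contraction or expansion. Nonresonance makes the graphing functions flat at $0$, and invariance then makes them vanish. By Lemma~\ref{le:1}(i),
\begin{equation}\label{eq:miss}
\eta_0\ne0\ \mbox{ on }\mathcal K\setminus\{0\},\qquad\mathcal G\mbox{ meets the $\xi_0$-axis only at }0 .
\end{equation}

Define $\Gamma$ by $d\Gamma=p\cdot dx-\eta\cdot d\xi$ and $\Gamma(0)=0$. The function $\Gamma-\Phi^+(x)$ vanishes with its differential on $W^u$, and $\Gamma+\xi\cdot\eta-\Phi^-(x)$ does so on $W^s$. Thus
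\begin{equation}\label{eq:gamma}
\Gamma=\Phi^+(x)+O(|\eta|^2)=\Phi^-(x)-\xi\cdot\eta+O(|\xi|^2).
\end{equation}
Call the mode $j\ge1$ \emph{slow} if $j=1$ or $\rho_j<1$.

\begin{lemma}\label{le:2}
Let the network be regular, with a nonresonant saddle. Suppose that $\rho<2$, or that $\Phi$ is $C^m$ near the saddle for an integer $m>\rho+1$. Then $\eta_j=0$ on $\mathcal K$ for every slow mode $j$. In particular, every instanton decays like $e^{-\zeta t}$ along the $\eta_0$-direction.
\end{lemma}
\begin{proof}
Let first $\rho<2$, and suppose that $\eta_j\not\equiv0$ on $\mathcal K$ for a slow $j$. We construct orbits in $\mathcal G$ that pass the saddle with only $\xi_0$ and $\xi_j$ excited.

Let $D$ be the projection to $x$-space of a small ball $\{\xi=0,\ |\eta|\le r\}$, and restrict $\mathcal K$ to this ball. By (\ref{eq:miss}), $|\eta_0|$ is bounded below on $\mathcal K\cap\{|\eta|=r\}$. Choose a smooth $b\ge0$ with $b(0)>0$, supported so close to $0$ that
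\[
\chi(\eta):=b(\eta_0)\,|\eta_j|^2
\]
vanishes on that set. Then $\max_{\mathcal K}\chi>0$.

For small $\epsilon>0$, the manifold $\{\xi=-\epsilon\nabla\chi(\eta)\}$ is a graph over $D$. On it, $p\cdot dx=d(\Gamma+\xi\cdot\eta+\epsilon\chi)$. By Eq.~(\ref{eq:gamma}) it is the graph of $\nabla\Phi_\epsilon$, where $\Phi_\epsilon=\Phi^-+\epsilon\chi+O(\epsilon^2)$ and $\chi$ is regarded as a function on $D$.

Minimize $\Phi-\Phi_\epsilon$ over $D$. By (\ref{eq:sand}), as $\epsilon\to0$ the minimizers accumulate on points of $\mathcal K$ where $\chi$ is maximal. So they are interior points, and the two graphs meet above them. At such a meeting point $\chi$ is bounded below, $\xi=O(\epsilon)$, and $\xi_i=0$ for $i\ne0,j$. Using $H=0$,
\[
I_j=-2\epsilon\chi,\qquad I_0=2\rho_j\,\epsilon\chi+O(\epsilon^2).
\]
Hence $|\xi_0|$ and $|\xi_j|$ are both of exact order $\epsilon$. Follow the orbit of this point, which stays in $\mathcal G$, up to the time $T=O(|\ln\epsilon|)$ at which $|\xi|=r$.

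If $\rho_j<1$, then $\xi_0$ outgrows $\xi_j$. As $\epsilon\to0$ the endpoints accumulate on a nonzero point of the $\xi_0$-axis. This contradicts (\ref{eq:miss}).

Otherwise $j=1$ and $1<\rho<2$. Then $e^{-\rho\zeta T}$ is of order $\epsilon$, and $|\eta(T)|=O(e^{-\zeta T})$. By (\ref{eq:sand}) and (\ref{eq:gamma}),
\begin{align*}
(\Phi-\Gamma)|_{t=0}&\ge I_0+I_1-O(\epsilon^2)=2(\rho-1)\,\epsilon\chi-O(\epsilon^2),\\
(\Phi-\Gamma)|_{t=T}&\le O(|\eta(T)|^2)=O(\epsilon^{2/\rho})=o(\epsilon).
\end{align*}
But $\frac d{dt}(\Phi-\Gamma)=\eta\cdot\dot\xi=H+O(|I|^2)=O(\epsilon^2)$, so the two values differ by $o(\epsilon)$. This is again a contradiction.

Now let $2<\rho<m-1$. The set $\mathcal K$ is the stable manifold of the flow restricted to $\mathcal G$, so it is a $C^{m-1}$ manifold. It contains an instanton, which is tangent to the $\eta_0$-axis, so $\eta_0$ is a submersion on $\mathcal K$ at $0$. By (\ref{eq:miss}), $\mathcal K$ is a curve. On it $\eta_1=c_\pm|\eta_0|^{\bar\zeta_1/\zeta}$, and this function of $\eta_0$ is $C^{m-1}$ only if $c_\pm=0$.
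\end{proof}

Lemma~\ref{le:2} becomes an algebraic constraint when a stable eigenvalue approaches $-\zeta$.

\begin{lemma}\label{le:3}
Let the saddle of a bistable network have the simple eigenvalues $\pm\zeta$, with left eigenvectors $\ell_\pm$. Suppose that the network is a limit of regular ones with nonresonant saddles, whose corresponding eigenvalues $\zeta$, $-\zeta'$ satisfy $\zeta'<\zeta$. Then $\ell_+\cdot Q\ell_-=0$.
\end{lemma}
\begin{proof}
We work in the approximating networks, with constants uniform along the sequence. By Lemma~\ref{le:2}, an instanton is $O(e^{-\zeta t})$. Fix $a\in(\zeta/2,\zeta)$ which is not the real part of an exponent of the limit. The instanton lies on the strong stable manifold of the rates larger than $a$, and this manifold has a uniform local size. So for a small fixed $r$ we can choose the time origin such that $|x(0)|=r$ and $|x(t)|\le Cre^{-at}$ for $t\ge0$.

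On $W^s$, the momentum $p$ vanishes on a hypersurface, namely the stable manifold of $f$. Its differential at $0$ has range $\R\ell_+$. Thus $p=\pi\,[\ell_++O(|x|)]$, where the scalar $\pi$ is the spectral component of $p$ along $\ell_+$. With $y:=\ell_-\cdot x$ and $\kappa:=\ell_+\cdot Q\ell_-$, Eq.~(\ref{eq:ham}) gives
\[
\dot\pi=[-\zeta+O(|x|)]\,\pi,\qquad\dot y=-\zeta'y+2\kappa\pi+O(|x|^2).
\]
Since $e^{\zeta't}y\to0$, integration yields
\[
-y(0)=\frac{2\kappa\,\pi(0)}{\zeta-\zeta'}\,[1+O(r)]+O(r^2).
\]
If the limit of $\kappa$ were nonzero, $p(0)$ would tend to $0$. The instantons stay in the uniformly bounded sets $\{\Phi\le0\}$. So a subsequence would converge to a nonconstant bounded complete orbit of $f$ that tends to the saddle. A bistable network has no such orbit.
\end{proof}

\subsection{Dependence on the gains}\label{ssec:gains}
At a fixed point with gains $g_k:=s_k'(u_k)$, the Jacobian is $A(g)=\Lambda(GJ-I)$, where $G:=\diag(g)$. As in \cite{kat}, we look for an antisymmetric $K$ with
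\begin{equation}\label{eq:K}
AK+KA^\T=QA^\T-AQ .
\end{equation}
Equivalently, $AM$ is symmetric, where $M:=Q+K$. The determinant of this linear system is the polynomial $R(g):=\prod_{i<j}(z_i+z_j)$, the $z_i$ being the eigenvalues of $A(g)$.

\begin{lemma}\label{le:4}
Under (C), and for $g\in\C^n$:
\begin{itemize}
\item[(i)] the map from $g$ to the characteristic polynomial of $A(g)$ has finite fibers;
\item[(ii)] analytic continuation in $g$ realizes every permutation of the eigenvalues;
\item[(iii)] $R$ has total degree $\binom n2$, has degree at most $n-1$ in $g_1$, and has no nonconstant factor independent of $g_1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) This is the argument of \cite{friedland}. The top homogeneous part of the $m$-th coefficient is, up to sign, the sum of the principal $m\times m$ minors of $\Lambda GJ$. If $g$ has exactly $m\ge1$ nonzero entries, this sum has exactly one nonzero term. So the top parts vanish together only at $g=0$. Hence the map is proper and its fibers are finite. The same is true for the characteristic polynomial of $\Lambda GJ$.

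(ii) Let $F(w):=\det[I-\diag(w)J]$. This polynomial is irreducible because $J$ is \cite[Lemma 5.1]{ahmadieh}.\footnote{The lemma is stated there for $\det[\diag(v)-J]$. Put $v_k=1/w_k$.} Put $q_k(z):=1+\tau_kz$, and take products and quotients of vectors entrywise. Then
\[
P(z,g):=\det[z-A(g)]=\prod_k(z+\tau_k^{-1})\;F\big(g/q(z)\big).
\]
By (i), no number is an eigenvalue for all $g$. So $\{P=0\}$ is irreducible, and the monodromy group is transitive. This group is generated by loops around generic points of the discriminant hypersurface. By (i), such a point has just one double eigenvalue, so each loop acts as a transposition or trivially. A transitive group generated by transpositions is the full symmetric group.

(iii) The part of $R$ of degree $\binom n2$ is the analogous product for $\Lambda GJ$. It is not identically zero, by the last sentence of (i). The coefficient of $g_1$ in the operator of Eq.~(\ref{eq:K}) has rank at most $n-1$, which bounds the degree in $g_1$.

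Suppose that $R$ vanishes on a hypersurface $Z$ made of lines parallel to the $g_1$-axis. On such a line $P=P_0(z)-g_1P_1(z)$, with $\deg P_0=n$ and $\deg P_1=n-1$. For each $g_1$ there are eigenvalues $\pm z$. Such a $z$ is a root of $P_0(z)P_1(-z)-P_0(-z)P_1(z)$, which has degree $2n-1$. So one pair $\pm z$ occurs for two values of $g_1$, and hence along the whole line.

Let $Z_z$ be the set of $g$ for which $\pm z$ are eigenvalues for all values of $g_1$. These sets cover $Z$, which has dimension $n-1$. Let $Y:=\{F=\partial_1F=0\}$, of dimension at most $n-2$. We have $Z_z\subset q(\pm z)Y$ whenever $q(\pm z)$ has no zero entry, which is always true for at least one sign. So every $Z_z$ has dimension at most $n-2$, and infinitely many must have dimension $n-2$.

Hence there are components $Y'$, $Y''$ of $Y$ such that $\phi(z)Y'=Y''$ for infinitely many $z$, where $\phi(z):=q(z)/q(-z)$. Let $z_0$ be one of these values. The inclusion $\phi(z_0)^{-1}\phi(z)Y'\subset Y'$ is an algebraic condition on $z$, so it holds wherever $\phi(z)$ is finite. For $z=-1/\tau_k$ the map in it sets the $k$-th coordinate to zero. Applying these $n$ maps in turn gives $0\in Y'$, whereas $F(0)=1$.
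\end{proof}

So Eq.~(\ref{eq:K}) defines a rational function $K(g)$. \emph{If $K$ is constant, the network is integrable.} Indeed, at $g=0$ the matrix $\Lambda M$ is symmetric, and with $M+M^\T=2Q$ this gives $M=\Sigma\Lambda$. Then $\Lambda GJM$ is symmetric for all $g$, so $JM$ is diagonal.

Let $\ell$, $\ell'$ be left eigenvectors of $A$, with eigenvalues $z\ne z'$. Differentiating Eq.~(\ref{eq:K}) in $g_k$ gives
\begin{equation}\label{eq:ck}
\tau_k(z+z')\;\ell^\T(\partial_kK)\,\ell'=(JM\ell)_k\,\ell_k'-\ell_k\,(JM\ell')_k=:c_k(\ell,\ell').
\end{equation}
The matrix $M$ also describes the linearization of Eq.~(\ref{eq:ham}). Its mode with exponent $z$ has $p=0$, and its mode with exponent $-z$ has
\begin{equation}\label{eq:mode}
p=\ell\,e^{-zt},\qquad\dot x=M\ell\,e^{-zt}.
\end{equation}
To check this, put $x=-M\ell\,e^{-zt}/z$ and use $AM=M^\T A^\T$.

\begin{lemma}\label{le:5}
For almost every $g\in\R^n$, the eigenvalues of $A(g)$ are independent over $\mathbb Q$, and no entry of $(J^{-1}-G)^{-1}$ vanishes. Moreover $\ell$ and $JM\ell$ have no zero entry, for every left eigenvector $\ell$. If the network is not integrable, then in addition each pair of eigenvalues has some $c_k(\ell,\ell')\ne0$.
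\end{lemma}
\begin{proof}
Independence follows from Lemma~\ref{le:4}(i). The entries of the inverse are not identically zero, because $J^{-1}$ is irreducible \cite[Lemma 4.2]{ahmadieh}. If one of the other properties failed on a set of positive measure, it would fail identically on a branch of the eigenvectors. By Lemma~\ref{le:4}(ii) it would then fail for all eigenvectors, or for all pairs. But the eigenvectors form a basis and $JM$ is invertible. And if all the $c_k$ vanish identically, Eq.~(\ref{eq:ck}) makes $K$ constant.
\end{proof}

\subsection{Fixed responses: proof of Theorem \ref{th:1}}
By Lemma~\ref{le:1}, the bistable inputs that are not regular form an open set. Suppose that it is empty. We show that $K$ has no poles.

\emph{The zeros of $R$.} Write $g=(g_1,g')$. For $g'=0$ the eigenvalues are $\zeta=(g_1J_{11}-1)/\tau_1$ and the numbers $-1/\tau_l$, $l\ne1$. Consider a class $B$ with relaxation time $\tau$. We have $\zeta=1/\tau$ at
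\[
g_1^B:=(1+\tau_1/\tau)/J_{11},
\]
and $0<g_1^B<\max s_1'$ by (G). There the eigenvalue $-1/\tau$ is semisimple. Its left eigenvectors are the unit vectors $e_l$, $l\in B$, and its right eigenvectors are $e_l-\frac{\tau_1+\tau}{2\tau_1J_{11}}J_{1l}\,e_1$. For $g'=\epsilon d$ it splits, to first order in $\epsilon$, according to the spectrum of
\[
\tau^{-1}\diag(d_B)\Big(J_{BB}-\frac{\tau_1+\tau}{2\tau_1J_{11}}\,J_{B1}J_{1B}\Big).
\]
Switch on the positive entries of $d_B$ one at a time, each much smaller than the previous one, as in \cite{ff}. Each step adds one small real eigenvalue, which by (N) is nonzero except perhaps at the last step. So this spectrum can be made real and simple, for all classes at once.

By the implicit function theorem, there are open sets of arbitrarily small positive $g'$ for which $R(\cdot,g')$ has $n-1$ distinct real roots, close to the $g_1^B$. At each root, $\zeta$ is the only unstable eigenvalue and $-\zeta$ is a simple eigenvalue. The sum of these two eigenvalues changes sign as $g_1$ crosses the root.

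\emph{Realization by inputs.} Given $u^*$, the input $\mu=u^*-Js(u^*)$ makes $s(u^*)$ a fixed point with gains $s_k'(u_k^*)$. Small $g'$ are obtained by taking $u_l^*$ large for $l\ne1$. Then $f$ is $C^1$-close, on a large ball, to a field in which these populations have constant responses.

On the bounded orbits of that field the $x_l$ are constant, and $\tau_1\dot x_1=-x_1+s_1(J_{11}x_1+\mbox{const})$. The right-hand side has a zero with positive slope. Since $s_1'$ is unimodal, it has exactly three zeros, all simple. So for small $g'$ the network is bistable, and $s(u^*)$ is its saddle.

By Sard's theorem we may take each $g_l$, $l\neq1$, to be a regular value of $s_l'$. Then all nearby gains are realized by nearby inputs. These include nonresonant gains with $\zeta'<\zeta$. Lemma~\ref{le:3} now gives $\ell_+\cdot Q\ell_-=0$ at each of the $n-1$ roots.

\emph{Conclusion.} At a root, zero is a simple eigenvalue of the operator in Eq.~(\ref{eq:K}), and its range is the kernel of $K\mapsto\ell_+^\T K\ell_-$. On the right-hand side this functional takes the value $-2\zeta\,\ell_+\cdot Q\ell_-=0$. So the system is solvable there.

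Write $K=N/R$ by Cramer's rule. The entries of $N$ have total degree at most $\binom n2$. By solvability they vanish at the $n-1$ roots, for almost every $g'$ in an open set. Hence $R$ divides them as polynomials in $g_1$ with coefficients rational in $g'$. By Lemma~\ref{le:4}(iii) and Gauss's lemma, it divides them in $\R[g]$. Comparing total degrees shows that $K$ is constant, so the network is integrable. The converse is Eq.~(\ref{eq:nep}). \qed

\subsection{Generic responses: proof of Theorem \ref{th:2}}
Openness in (a) follows from Lemma~\ref{le:1}. If density fails, there is an open set $\mathcal U$ of regular networks with $\rho<2$.

If (b) fails, then for some integers $m$ and $N$ there is an open set $\mathcal U$ of bistable networks in which the following ones are dense: regular, with $\rho<m-1$, and with $\|\Phi\|_{C^{m+1}}\le N$ on the ball of radius $1/N$ about the saddle. By Lemma~\ref{le:1}, every network in $\mathcal U$ is then regular, has $\rho\le m-1$, and has $\Phi\in C^m$ near the saddle.

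In both cases Lemma~\ref{le:2} applies to every network of $\mathcal U$ with a nonresonant saddle. We show that this is impossible.

\emph{Choice of $s$.} We can choose $s\in\mathcal U$, with all $s_k'>0$, such that:
\begin{enumerate}
\item $u_k(x_\pm)\ne u_k(x_s)$ for all $k$;
\item each $s_k$ is analytic on an interval containing $u_k(U_h)$;
\item the gains at the saddle have all the properties of Lemma~\ref{le:5}.
\end{enumerate}
The gains can be moved freely, without moving the saddle, by adding cut-off multiples of $u_k-u_k(x_s)$. For 1, fix a sink and an index $l$ for which $u_l$ takes different values at the sink and at the saddle. Add to $s_l$ a bump equal to $\epsilon$ near $u_l(x_s)$ and to $0$ near the sink's value. This moves $u(x_s)$ by $\epsilon(J^{-1}-G)^{-1}e_l+O(\epsilon^2)$, which for generic gains changes every component. Do the same for the other sink. Property 1 is open, so we can next obtain 2 by polynomial approximation, and finally 3 by moving the gains again.

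\emph{A Melnikov integral.} We perturb $s$ by compactly supported $\varphi$, with each $\varphi_k$ vanishing near the three values $u_k(x_\pm)$, $u_k(x_s)$. This leaves $H$ unchanged near the fixed points, so the normal form is unchanged too. Let
\[
\mathcal T:=\{\xi=0,\ \eta_j=0\mbox{ for all slow }j\},\qquad\dim\mathcal T\le n-1 .
\]
By Lemma~\ref{le:2}, each instanton ends in $\mathcal T$. It also lies in the unstable manifold $\mathcal L$ of $(x_+,0)$ or of $(x_-,0)$, which is Lagrangian.

Fix an instanton of $s$. Let $v=(\delta x,\delta p)$ be a solution of the linearized equations along it, symplectically orthogonal to the tangent spaces of both $\mathcal L$ and $\mathcal T$. Put $\delta u:=J\delta x$. Up to sign, the symplectic product of $v$ with the first-order displacement of $\mathcal L$ relative to $\mathcal T$ is
\begin{equation}\label{eq:mel}
\mathcal M(v,\varphi)=\sum_k\tau_k^{-1}\int_{-\infty}^{\infty}\big[\delta p_k\,\varphi_k(u_k)+p_k\,\delta u_k\,\varphi_k'(u_k)\big]\,dt .
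\end{equation}
We claim that $\mathcal M(v,\cdot)\not\equiv0$, unless $v$ is a multiple of the instanton's velocity.

Suppose that $v$ is not such a multiple. Orthogonality to $\mathcal T$ means that $\delta\xi_j=0$ unless $j$ is slow. Hence $\delta I=0$, and by Eq.~(\ref{eq:nf}) each component of $v$ in the coordinates $(\xi,\eta)$ is a pure exponential. Subtracting a multiple of the velocity, which does not change $\mathcal M$, we may assume $\delta\eta_0=0$. So $v$ is dominated as $t\to\infty$ by a single mode $\re(v_0e^{\alpha t})$. Here $\alpha=\mp z'$ for a stable eigenvalue $z'$ of $A$, and $\re\alpha/\zeta$ is irrational.

The instanton itself is dominated by the mode (\ref{eq:mode}) with $z=\zeta$. The equations of motion allow these asymptotic forms to be differentiated. Therefore
\[
E_k(t):=\delta p_k-\frac d{dt}\,\frac{p_k\,\delta u_k}{\dot u_k}=\re(b_ke^{\alpha t})+o(e^{t\re\alpha}).
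\]
If $\alpha=-z'$, then $b_k=c_k(\ell,\ell')/(JM\ell)_k$. If $\alpha=z'$, then $v_0=(r',0)$ with $r'$ an eigenvector of $A$, and $b_k=-z'\ell_k(Jr')_k/(JM\ell)_k$. In both cases property 3 gives a $k$ with $b_k\ne0$.

If $\mathcal M(v,\cdot)\equiv0$, an integration by parts in Eq.~(\ref{eq:mel}) gives
\[
\sum_{t:\,u_k(t)=c}\frac{E_k(t)}{|\dot u_k(t)|}=0
\]
whenever $\epsilon:=|c-u_k(x_s)|$ is small and positive. Take $c$ on the side from which $u_k(t)$ finally approaches $u_k(x_s)$. This final approach contributes
\[
\epsilon^{-1}\big[\re(b\,\epsilon^{-\alpha/\zeta})+o(\epsilon^{-\re\alpha/\zeta})\big],
\]
where $b\ne0$, and $b$ is real if $\alpha$ is. By property 1, the other crossings lie in a bounded time interval. By property 2, their total contribution is a convergent Laurent series in some root of $\epsilon$. Such a series is zero or has a rational leading exponent, so it cannot cancel the term above. This proves the claim.

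\emph{Breaking the connections.} The instantons of $s$ form a compact family, parametrized by $\mathcal K\cap\{|\eta|=\delta\}$. By the claim, there is a space of perturbations, of some finite dimension $d$, on which none of these functionals $\mathcal M(v,\cdot)$ vanishes. Take $\delta$ so small that these perturbations leave $H$ unchanged near $\{\xi=0,\ |\eta|\le\delta\}$.

Near each instanton, consider the map $(w,w',\varphi)\mapsto w-w'\in\R^{2n}$. Here $w$ ranges over a piece of the perturbed $\mathcal L$, and $w'$ over $\mathcal T\cap\{|\eta|=\delta\}$. Its domain has dimension at most $2n-2+d$. By the claim, its rank is at least $2n-1$. So its zeros lie in a manifold of dimension at most $d-1$. Finitely many such maps cover all the instantons, and for almost every small $\varphi$ none of them has a zero.

On the other hand, $s+\varphi\in\mathcal U$. By Lemmas \ref{le:1} and \ref{le:2}, it has an instanton that ends in $\mathcal T$. By the continuity of $\nabla\Phi$, this instanton stays close to one of $s$ all the way back to the sink.\footnote{It enters a small sublevel set around the sink in a bounded backward time and then remains there, so it lies on the perturbed piece of $\mathcal L$.} So it gives a zero of one of these maps, a contradiction. \qed

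\section{STRONGLY CONTRACTING SADDLES}\label{sec:5}
We now prove Theorem \ref{th:3}. Changing $Q$ does not change the eigenvalues of the saddle. So the chart of Eq.~(\ref{eq:nf}) can be chosen to depend continuously on $Q$, in any finite class $C^m$ \cite{blw}. Write $\xi=(\xi_0,\xi')$ and $\eta=(\eta_0,\eta')$, and let $\Phi_0$ be the potential (\ref{eq:nep}) for $Q_0$, with $\Phi_0(x_s)=0$.

The Hessian of $\Phi_0$ at the saddle is $-(\Lambda\Sigma)^{-1}A$, which is invertible. So the tangent space of $\mathcal G$ there contains no mode with $p=0$, and it is the $(\eta_0,\xi')$-plane. Thus $\mathcal G$ meets each of the sections $\eta_0=\pm\delta$ in a graph
\[
\xi'=a,\qquad\xi_0=X_\pm(a),\qquad\eta'=Y_\pm(a).
\]
The condition $H=0$ gives $X_\pm(0)=0$, so the points $a=0$ lie on instantons. For $|a|\le r$ with $r$ small, these graphs are therefore sections of the unstable manifolds of the sinks. As such they persist for $Q$ near $Q_0$, still with $X_\pm(0)=0$.

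Let them flow for a time $t\ge0$. We use the parameters $\theta:=\pm e^{-\zeta t}$ and $b_j:=e^{\zeta_jt}a_j$, with $|b|\le r$. With $\varepsilon_j:=(\omega_j-\zeta_j)t$, Eq.~(\ref{eq:nf}) gives
\[
\eta_0=\delta\,\theta\,e^{-\varepsilon_0},\quad\xi_j=b_j\,e^{\varepsilon_j},\quad\xi_0=\frac{X_\pm(a)}{|\theta|}\,e^{\varepsilon_0},\quad\eta_j=|\theta|^{\bar\zeta_j/\zeta}e^{-\bar\varepsilon_j}\,Y_{\pm,j}(a).
\]
Here $a=O(|\theta|^\rho)$ and $I=O(|a|)$, so $\varepsilon_j=O(|\theta|^\rho\ln|\theta|)$. A derivative in $\theta$ costs a factor $|\theta|^{-1}$. The largest resulting correction is
\[
\partial_\theta\xi_0=O(|\theta|^{\rho-2}),
\]
which tends to zero because $\rho>2$. So the two halves join at $\theta=0$ into a $C^1$ parametrized Lagrangian disk in $\{H=0\}$, which depends continuously on $Q$ in $C^1$. For $Q_0$ and small $r$, this disk is embedded in $\mathcal G$. For nearby $Q$ it is therefore still a graph over a fixed neighborhood of the saddle.

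For $Q_0$, the orbits in $\mathcal G$ that leave the saddle have $\Phi_0$ bounded below by a positive constant outside any smaller neighborhood. So for small $h$, the rest of $\{\Phi_0\le3h\}$ is covered by compact pieces of the sinks' unstable manifolds. These pieces also persist as graphs. They agree with the disk on the overlaps, where the disk is part of the same manifolds.

We obtain a closed $C^1$ one-form on $\{\Phi_0<3h\}$, close to $d\Phi_0$. This set is contractible, since its only critical points are two minima and the saddle that joins them. Hence the form is $d\Psi$, where $\Psi$ is a $C^2$ solution close to $\Phi_0$ with $\Psi(x_s)=0$. Extend $\min(\Psi,2h)$ to $\R^n$ by the constant $2h$. This function satisfies the hypotheses of Lemma~\ref{le:1}, so it equals $\Phi$ on $U_h$. \qed

\section{CONCLUSIONS}\label{sec:6}
The noise in \cite{deza} was chosen to make a calculation possible. Theorem \ref{th:1} shows that, under (C), (G) and (N), the choice was forced: no other method can give a differentiable NEP, for all bistable inputs, with a noise that violates Eq.~(\ref{eq:int}). Within that class, a landscape that is differentiable for all those inputs is automatically the closed expression (\ref{eq:nep}). Independent noises never give one.

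Away from integrability, the saddle ratio governs what can happen. For generic responses, a bistable landscape has kinks when $\rho<2$. When $\rho>2$ it can remain twice differentiable around the wells and the barrier, although it is generically not $C^\infty$ there. Smoothness should therefore be checked before rate formulas that assume it, such as those of \cite{br}, are applied to these networks.

Some questions remain. The theorems place the kinks in $U_h$ but do not describe their shape. They do not decide the smoothness of a single network with prescribed responses and a prescribed input. Multiplicative noise, and regimes with limit cycles or several saddles, have not been treated.

\end{document}
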